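# The Power of Consensus: ProxiCBO Saves Superpolynomially Many Particles, at Equal Iteration Count, in a Class of One-Bit Recovery Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** ProxiCBO couples proximal gradient iterations through a consensus point. Experiments suggest that it needs fewer particles than proximal gradient or consensus-based optimization (CBO) alone. We prove such a separation for recovering a unit vector in $\mathbb R^d$ from one-bit Gaussian measurements, when the quantizer is odd and its first nonzero Hermite coefficient has degree $k\ge3$.

On a composite reformulation of least squares, with small initialization and weak noise, ProxiCBO finds the global minimizer from $d^{k/2}\log d$ measurements, using polynomially many particles and $O(\log d)$ iterations. This number of measurements matches the statistical-query lower bound up to the logarithm. With the same data, a uniformly random signal and polylogarithmically many iterations, $\exp(d^{1/2-o(1)})$ particles are necessary for independent runs of any first-order method, for projected CBO, and for ProxiCBO itself at zero temperature.

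We also prove a limitation. For the dithered periodic quantizer below an explicit measurement rate, a box-constrained swarm with dimension-independent parameters and iteration count needs $e^{\Omega(d)}$ particles, however its consensus weights are chosen.

## 1. Introduction

This paper concerns particle methods for composite problems
$$\min_{v\in\mathbb R^d}\ \{\mathcal E(v):=f(v)+g(v)\},\tag{1.1}$$
with $f$ smooth and $g$ convex. Zhang, Ma, Kitichotkul, Rapp and Boufounos [1] proposed ProxiCBO for (1.1). Each particle moves towards a weighted average of the swarm and then takes a proximal gradient step. In their experiments, which include recovery from non-monotone one-bit measurements, ProxiCBO needs fewer particles than CBO or independent proximal gradient runs.

The convergence theorem in [1] does not explain this advantage. It concerns the continuous-time dynamics and excludes indicator functions. For non-convex $f$ it treats the gradient as a perturbation, and its particle count is doubly exponential in $d$.

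We show that on a class of one-bit recovery problems the advantage is real and superpolynomial, and we identify its source. Averaging many gradients exposes a weak trace of the signal that no short individual trajectory can see. Selecting the best particle, the mechanism behind the usual convergence theory of CBO, provably does not expose it.

### 1.1. Contributions

The first two results assume an odd quantizer of Hermite exponent $k\ge3$.

- We prove that the implemented scheme of [1], with fixed step size, drift and temperature, converges linearly to the global least-squares estimator after $O(\log d)$ iterations (Theorem 3.1). It uses $d^{k/2}\log d$ measurements and polynomially many particles. The initialization must be small and the noise weak.
- We prove that, with the same data and polylogarithmically many iterations, independent first-order runs, projected CBO and zero-temperature ProxiCBO all need $\exp(d^{1/2-o(1)})$ particles (Theorem 3.2). The signal is uniformly random, and the competitors may choose their own loss.
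- For the periodic quantizer tested in [1], we prove an $e^{\Omega(d)}$ lower bound on the number of *interacting* particles below an explicit measurement rate (Theorem 4.1). It assumes a box constraint, fixed parameters and a fixed number of iterations. The consensus weights may even depend on the true signal.

### 1.2. Related Work

On the algorithmic side, CBO originates in [2]. Anisotropic noise, projection and gradient drift were added in [3], [4] and [5]. Global convergence proofs such as [6] rest on the Laplace principle. The curse of dimensionality can be mitigated for separable objectives [7, 8], a structure that our objective lacks.

On the statistical side, our problem is a single-index model. Online stochastic gradient descent needs about $d^{k-1}$ samples for it [9]. Smoothing the loss reduces this to about $d^{k/2}$ [10], which is optimal for statistical-query and low-degree methods [11].

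The idea that a globally averaged gradient gives a warm start comes from tensor PCA. It is due to Anandkumar, Deng, Ge and Mobahi [12] and, in replica form, to Biroli, Cammarota and Ricci-Tersenghi [13]. These are the closest precedents for Theorem 3.1. Time averaging plays a similar role in [14, 15, 16]. Those algorithms contain an explicit averaging or smoothing stage. Here the warm start arises within the unmodified ProxiCBO iteration, without a parameter schedule or sample splitting. We also borrow small initialization from [17], the quadratic shift from [18], and decoupled auxiliary trajectories from [19].

Lower bounds are known for first-order methods with a bounded number of steps [20] and for algorithms with bounded memory [21]. Our query model and stopped likelihood ratio follow the approach of [22] for PCA. Hardness of periodic measurements under cryptographic assumptions is studied in [23]. Our lower bounds are unconditional but apply to specific classes of algorithms.

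### 1.3. Organization

Section 2 defines the problem and the algorithms. Section 3 states the separation and assembles its proof. Section 4 treats two quantizers. Detailed proofs are in the appendix.

### 1.4. Notations

We write $\|\cdot\|$ for the Euclidean or operator norm, $\odot$ for the entrywise product, and $Z$ for a standard normal variable. The unit ball is $\mathbb B$. The projections onto $\mathbb B$, onto a subspace $U$, and onto the orthogonal complement of the signal are $\Pi$, $\Pi_U$ and $\Pi_\perp$.

## 2. Methodology

### 2.1. Measurement Model and Objective

Let $x_0\in\mathbb R^d$ be a unit vector. Let $A\in\mathbb R^{m\times d}$ have independent standard Gaussian rows $a_i$. Given $A$, the bits $y_i\in\{\pm1\}$ are independent, with
$$\mathbb E[y_i\mid A]=q(\langle a_i,x_0\rangle)\tag{2.1}$$
for a known measurable $q:\mathbb R\to[-1,1]$. A deterministic quantizer has $|q|=1$. Let $q_j$ be the coefficients of $q$ in the orthonormal Hermite basis, and put
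$$\xi(\theta)=\sum_{j\ge0}q_j^2\theta^j,\qquad k=\min\{j:q_j\ne0\}.$$

As in [1], we fit a smooth surrogate of the quantizer by least squares:
$$\psi(t)=\mathbb E\,q\big(\tfrac12t+\tfrac{\sqrt3}2Z\big),\qquad \mathcal D(u)=\tfrac12\|y-\psi(Au)\|^2,\qquad\|u\|=1.$$
The function $\psi$ has Hermite coefficients $2^{-j}q_j$ and bounded derivatives of every order.

To obtain the form (1.1), we relax the sphere to the ball. Let $\varphi(\theta)=\xi(\theta/2)$, and fix an integer $p\ge\max\{k+1,\varphi'(1)/\varphi(1)\}$. Define
$$\ell(y,t)=y\psi(t)-\tfrac12\big(\psi(t)^2-\mathbb E\psi(Z)^2\big),\qquad F(v)=\frac{\|v\|^p}m\sum_{i=1}^m\ell\Big(y_i,\frac{\langle a_i,v\rangle}{\|v\|}\Big),$$
with $F(0)=0$, and take
$$f(v)=-mF(v)-\tfrac12\|v\|^2,\qquad g=\iota_{\mathbb B}.\tag{2.2}$$
Here $\iota_{\mathbb B}$ is the convex indicator of $\mathbb B$. On the unit sphere, $f$ equals $\mathcal D$ up to an additive constant.

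### 2.2. The Iteration

Let $P(v)=\mathrm{prox}_{\mu g}(v-\mu\nabla f(v))$. Algorithm 1 of [1] updates $N$ particles by
$$\begin{aligned}
v_t&=\sum_{i=1}^Nw_t^iV_t^i,\qquad w_t^i=\frac{e^{-\alpha\mathcal E(V_t^i)}}{\sum_je^{-\alpha\mathcal E(V_t^j)}},\\
\widetilde V_t^i&=V_t^i-\lambda(V_t^i-v_t)+\sigma z_t^i\odot(V_t^i-v_t)+\frac{\sigma'}\mu\,\bar z_t^i\odot\big(V_t^i-P(V_t^i)\big),\\
V_{t+1}^i&=P(\widetilde V_t^i).
\end{aligned}\tag{2.3}$$
The vectors $z_t^i,\bar z_t^i$ are independent standard Gaussians. They and the initial particles are independent of $(x_0,A,y)$. In the notation of [1], $\lambda=\lambda_1\Delta t$, $\sigma=\sigma_1\sqrt{\Delta t}$ and $\sigma'=\sigma_2\sqrt{\Delta t}$. For the objective (2.2),
$$P=\Pi\circ S,\qquad S(v)=(1+\mu)v+\mu m\nabla F(v).$$

### 2.3. Methods Used for Comparison

An *$n$-query algorithm* receives $y$, adaptively requests $n\ge1$ products $Au$ or $A^\top w$, and returns a vector. It may use independent randomness and unlimited computation.

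A loss is *admissible* if its gradient can be computed from $y$ with two queries. This covers every smooth function of $(y,v,Av)$, and it covers (2.2). Regularizers may depend on $y$ but not otherwise on $A$ or $x_0$. Thus $T$ iterations of proximal gradient, its accelerated version, or approximate message passing use $O(T)$ queries.

A *$K$-selective swarm* runs (2.3) with any admissible loss, regularizer and parameters, except that $v_t$ is the plain average of $K$ particles chosen by an arbitrary rule. ProxiCBO at zero temperature ($\alpha=\infty$, ties broken arbitrarily) is $1$-selective.

*Projected CBO* runs (2.3) with $P=\Pi$, initial particles in $\mathbb B$, $\lambda\in[0,1]$ and any $\sigma$. We allow any convex weights that do not anticipate the noise.

## 3. Theoretical Analysis

### 3.1. Constants

In the analysis of ProxiCBO, $b$ is a large integer that sets the initial radius. Positive constants $C,c$ may depend on $q,p,\alpha,\lambda,\mu$. They depend on $b$ only when written $C_b$, and never on $d,m,x_0$. We take $d$ large with these parameters fixed. *With high probability* means with probability at least $1-C_b/\sqrt{\log d}$.

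We set
$$r=d^{-b},\qquad \nu=C\sqrt{d\log d/m},\qquad \theta_*=c(\log d/d)^{1/4},$$
with constants fixed by Lemma 3.3 and Proposition 3.4. When $k\ge3$ and $m\ge d^{k/2}\log d$,
$$\nu=o(\theta_*^{k-2}).\tag{3.1}$$

### 3.2. Main Result

**Assumption 1.** The function $q$ is odd, is not almost everywhere zero, and has $k\ge3$.

The exponent $k$ is then odd. Section 4.1 gives examples.

**Theorem 3.1.** *Let Assumption 1 hold. Fix $\alpha\in[0,\infty)$, $\lambda\in(0,1)$ and $\mu>0$ with $(1+\mu)(1-\lambda)<1$, and fix a sufficiently large integer $b$. Suppose $d^{k/2}\log d\le m\le d^k$. Run (2.3) on (2.2) with*
$$N=d^{2pb},\qquad V_0^i\overset{\text{i.i.d.}}\sim\mathcal N(0,r^2I/d),\qquad 0\le\sigma\le1/\log d,\qquad 0\le\sigma'\le1/N.$$
*Then, for every unit vector $x_0$, the following hold with high probability.*

*(i) $\mathcal E$ has a unique global minimizer $v^*$. It minimizes $\mathcal D$ over the unit sphere, and $\|v^*-x_0\|\le C\sqrt{d\log d/m}$.*

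*(ii) For all $C_b\log d\le t\le d$, we have $\max_i\|V_t^i-v^*\|\le e^{-ct}$.*

**Theorem 3.2.** *Let Assumption 1 hold, let $x_0$ be uniform on the unit sphere, and let $m\ge d$ and $T\ge1$. Put*
$$n_*=d\,(d/m)^{1/(k-2)}.$$
*There are $c,C>0$, depending only on $k$, such that the following hold.*

*(i) Run $N$ algorithms with $n$ queries each, where $n+\log N\le cn_*$. With probability at least $1-e^{-cn_*}$, every output $\hat x$ satisfies*
$$\langle\hat x,x_0\rangle^2\le\frac{n_*}{200d}\|\hat x\|^2.\tag{3.2}$$

*(ii) Run a $K$-selective swarm for $T$ iterations, where $KT(T+\log N)\le cn_*$. With probability at least $1-e^{-cn_*}$, every final particle satisfies (3.2).*

*(iii) Run projected CBO for $T$ iterations. With probability at least $1-6/d$,*
$$\max_i|\langle V_T^i,x_0\rangle|\le CT\sqrt{\log d\cdot\log(NTd)/d}.$$

At $m=\lceil d^{k/2}\log d\rceil$ we have $n_*=d^{1/2-o(1)}$. With polylogarithmically many iterations, each competitor therefore needs $\exp(d^{1/2-o(1)})$ particles, while ProxiCBO needs polynomially many.

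The gap can also be read in measurements. With polynomially many particles and polylogarithmically many iterations, the methods in (i) and (ii) need $m\ge d^{k-1-o(1)}$. ProxiCBO needs $d^{k/2}\log d$. Since $k$ is the generative exponent of (2.1), this is within a logarithm of the statistical-query lower bound of [11].

**Remark 1.** The separation compares particle counts at a given number of iterations. It does not compare total work, because a query algorithm with a large enough polynomial budget can simulate the swarm. The exponent $b$ is not optimized, and even $k$ is not covered.

The proof of Theorem 3.1 has three steps. The averaged gradient has correlation at least $\theta_*$ with the signal (Section 3.3). The swarm concentrates along this vector (Section 3.4). That correlation suffices for the gradient steps to reach the signal (Section 3.5). Section 3.6 supplies the lower bound.

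### 3.3. The Averaged Gradient

Sections 3.3–3.5 use the hypotheses of Theorem 3.1. Write $\theta=\langle v,x_0\rangle/\|v\|$ and $\chi(\theta)=p\varphi(\theta)-\theta\varphi'(\theta)$. The mean of $F$ is $\bar F(v)=\|v\|^p\varphi(\theta)$, and
$$\nabla\bar F(v)=\|v\|^{p-2}\big(\chi(\theta)v+\varphi'(\theta)\|v\|x_0\big).\tag{3.3}$$
The series $\varphi$ is odd, has nonnegative coefficients, and converges for $|\theta|<2$. In particular, $\theta\varphi'/\varphi$ is nondecreasing on $(0,1]$. By the choice of $p$, for $|\theta|\le1$,
$$c\theta^{k-1}\le\varphi'(\theta)\le C\theta^{k-1},\qquad0\le\theta\chi(\theta)\le C\theta^{k+1},\qquad\|\nabla^2\bar F(v)\|\le C\|v\|^{p-2}|\theta|^{k-2}.\tag{3.4}$$

**Lemma 3.3.** *With high probability, $F-\bar F$, its gradient and its Hessian have norm at most $\nu$ on the unit sphere. Moreover, the map*
$$\Gamma(v)=\|v\|^{2-p}\,\nabla(F-\bar F)(v),\qquad\Gamma(0)=0,$$
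*which is positively homogeneous of degree one, is $\nu$-Lipschitz.*

Near the origin, the centered particles approximately follow $r$ times the linear process
$$U_0\sim\mathcal N(0,I/d),\qquad\widetilde U_t=(1-\lambda+\sigma z_t)\odot U_t,\qquad U_{t+1}=(1+\mu)\widetilde U_t.\tag{3.5}$$
Averaging over this process with the data fixed, define
$$h_t=\mathbb E_U\nabla F(\widetilde U_t),\qquad H=\sum_{t\ge0}(1+\mu)^{-t}h_t.$$
Let $\mathcal G$ be the $\sigma$-field generated by $(y_i,\Pi_\perp a_i)_{i\le m}$.

**Proposition 3.4.** *There is a $\mathcal G$-measurable vector $H^\circ\perp x_0$ such that, with high probability, $s=\langle H,x_0\rangle$ satisfies*
$$s\ge cd^{-(k-1)/2},\qquad s\ge2\theta_*\|H\|,\qquad\|\Pi_\perp H-H^\circ\|\le Cs.$$

Both results are proved in Appendix A. The vector $H^\circ$ lets us reuse the same data in later iterations.

### 3.4. Formation of Consensus

Let $M_t=N^{-1}\sum_iV_t^i$.

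**Proposition 3.5.** *There is $b_0$, independent of $b$, with the following property. If $b$ is large enough, then with high probability there are a time $\tau\le C_b\log d$ and a number $\beta>0$ such that*
$$\|M_\tau/\beta-H\|\le d^{-k},\qquad\|M_\tau\|\ge d^{-b_0},\qquad\max_i\|V_\tau^i-M_\tau\|\le4r.$$

The proof is in Appendix B.

### 3.5. Long-time Behavior

**Proposition 3.6.** *Fix $\delta\in(0,1)$. If $b$ is large enough, then with high probability all particles are within $2\delta$ of $x_0$ at some time $t\le C_b\log d$. The constants may depend on $\delta$.*

The proof is in Appendix C.

These two proofs, and that of Theorem 3.1, work on the event of Lemma 3.3 and on the following *noise event*: all $\|V_0^i\|\le2r$, and all entries of $z_t^i,\bar z_t^i$ with $t\le d$ have modulus at most $C_b\sqrt{\log d}$. This event has high probability. On it,
$$\|\sigma z_t^i\|_\infty=o(1),\qquad\|\sigma'\bar z_t^i/\mu\|_\infty\le r^{p+1}/2.\tag{3.6}$$
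In particular, the last term of $\widetilde V_t^i$ in (2.3) has norm at most $r^{p+1}$.

### 3.6. What a Short Trajectory Can Learn

The next result does not need Assumption 1.

**Proposition 3.7.** *Let $x_0$ be a random unit vector, independent of $A$, with*
$$\mathbb Ee^{\langle w,x_0\rangle}\le e^{\|w\|^2/(2d)}\quad\text{for all }w.\tag{3.7}$$
*Let bit $i$ follow (2.1) with its own function $q^{(i)}$ and associated series $\xi_i$. For $0<\rho\le1/200$, put $\Xi=\sum_i(\xi_i(\rho)+\xi_i'(\rho))$. The output of any $n$-query algorithm satisfies*
$$\mathbb P\big(\langle\hat x,x_0\rangle^2>\rho\|\hat x\|^2\big)\le\exp\big(C(n+\Xi)-c\rho d\big),$$
*with absolute constants $C,c>0$.*

The proof is in Appendix D. Condition (3.7) holds for the uniform distributions on the sphere and on $\{\pm d^{-1/2}\}^d$.

### 3.7. Proof of the Main Result

*Proof of Theorem 3.1.* We have $F(x_0)\ge\varphi(1)-\nu>0$. By homogeneity, the minimizers of $\mathcal E$ are therefore the maximizers of $F$ on the sphere, which are the minimizers of $\mathcal D$.

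Let $v^*$ be one of them. Then $\varphi(\langle v^*,x_0\rangle)\ge\varphi(1)-2\nu$, so $\|v^*-x_0\|=o(1)$. The Lagrange condition and Euler's identity give $\nabla F(v^*)=pF(v^*)v^*$. Hence $P(v^*)=v^*$.

Near $x_0$, the map $S/(\mu m)$ is within $O(\nu)$ of $\nabla\bar F$ in $C^1$. Since $\nabla\bar F(x_0)=p\varphi(1)x_0$, we have $P=S/\|S\|$ there. By (3.3), the derivative of $\nabla\bar F/\|\nabla\bar F\|$ at $x_0$ is
$$\Big(1-\frac{\varphi'(1)}{p\varphi(1)}\Big)\Pi_\perp,$$
which has norm less than one. The third derivatives of $\bar F$ near $x_0$ are bounded independently of $d$. So there are constants $\delta>0$ and $L<1$ such that $P$ is $L$-Lipschitz on the ball of radius $4\delta$ about $x_0$. It follows that $v^*$ is unique and
$$\|v^*-x_0\|\le\frac{\|P(x_0)-x_0\|}{1-L}\le C\nu.$$

Let $R_t=\max_i\|V_t^i-v^*\|$. By Proposition 3.6, $R_t\le3\delta$ at some time $t\le C_b\log d$. Whenever $R_t\le3\delta$, we have $\|V_t^i-P(V_t^i)\|\le2R_t$. Convexity and (3.6) then give $\|\widetilde V_t^i-v^*\|\le(1+o(1))R_t$. Thus $R_{t+1}\le(L+o(1))R_t$, which proves (ii). ∎

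*Proof of Theorem 3.2.* For $\rho\le1/200$ we have $\xi(\rho)+\xi'(\rho)\le(k+1)\rho^{k-1}$. Take $\rho=c_1n_*/d$, so that $\Xi\le(k+1)c_1^{k-2}\rho d$. If $c_1\le1/200$ is small enough, Proposition 3.7 shows that an $n$-query algorithm violates (3.2) with probability at most $\exp(Cn-c_2n_*)$. A union bound proves (i).

For (ii), fix in advance the $KT$ selected indices and the index of the output particle. The output is then computed by simulating at most $KT+1$ particles, with at most $4T(KT+1)$ queries. There are at most $N^{KT+1}$ choices of indices, and the actual run agrees with one of them. A union bound proves (ii).

For (iii), let $m_t=\max_i|\langle V_t^i,x_0\rangle|$. By (3.7), with probability at least $1-4/d$,
$$\|x_0\|_\infty\le2\sqrt{\log d/d},\qquad m_0\le\sqrt{2\log(Nd)/d}.$$
Each $\widetilde V_t^i$ is a point in the convex hull of the particles plus a noise vector $e$. Given the past and the moduli of its entries, $e$ has independent uniform signs. By Hoeffding's inequality, with probability at least $1-2/d$ all these vectors satisfy
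$$|\langle e,x_0\rangle|\le\|e\|\,\|x_0\|_\infty\sqrt{2\log(NTd)}.$$
The projection divides by $\max\{1,\|\widetilde V_t^i\|\}\ge\|e\|/2$. Hence $m_{t+1}\le m_t+2\|x_0\|_\infty\sqrt{2\log(NTd)}$, and summing proves (iii). ∎

## 4. Examples

### 4.1. Example 1: A Saturated Quantizer

Let $q(t)=\operatorname{sign}(t)$ for $|t|\le\Delta$ and $q(t)=-\operatorname{sign}(t)$ otherwise. This is the least significant bit of a two-bit uniform quantizer. It agrees with $\operatorname{sign}\sin(\pi t/\Delta)$ almost everywhere on $|t|<2\Delta$. Direct integration gives
$$\mathbb E[q(Z)Z]=\sqrt{2/\pi}\,\big(1-2e^{-\Delta^2/2}\big).$$
At $\Delta=\sqrt{2\log2}$ this vanishes, while $\mathbb E[q(Z)(Z^3-3Z)]=-\sqrt{2/\pi}\,\Delta^2\ne0$. So $k=3$, and ProxiCBO succeeds with $d^{3/2}\log d$ bits. Polynomially many independent runs of polylogarithmic length need $d^{2-o(1)}$ bits. Note that Assumption 1 ties the bin size to the norm of the signal.

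Every odd $k\ge3$ occurs for some deterministic quantizer. The Hobby–Rice theorem [24] says that any $j$ integrable functions on an interval are annihilated by a $\pm1$-valued function with at most $j$ sign changes. Apply it on the half-line to $t,t^3,\dots,t^{k-2}$, weighted by the Gaussian density, and extend oddly. The resulting $q$ has exponent at least $k$. It has at most $k$ sign changes, so it correlates with the polynomial having those roots, and its exponent is exactly $k$.

### 4.2. Example 2: The Dithered Periodic Quantizer

The experiments in [1] use the quantizer of [25]:
$$y_i=\operatorname{sign}\sin\big(\gamma\langle a_i,x_0\rangle+\phi_i\big).\tag{4.1}$$
The phases $\phi_i$ are known and independent of $(A,x_0)$. In the notation of [1], $\gamma=\omega\|x_0\|/\sqrt d$. Assumption 1 does not cover this model, and here we prove a limit on what interaction can do.

**Theorem 4.1.** *There is an absolute constant $c_0>0$ with the following property. Fix $\gamma\ge15$, positive $B,L,\mu$, nonnegative $\lambda,\sigma,\sigma'$, and $T\in\mathbb N$. Let $x_0$ be a random unit vector satisfying (3.7), let $y$ follow (4.1), and suppose*
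$$m\le c_0\,d\,e^{\gamma^2}/\gamma^4.$$
*Run (2.3) with an admissible loss and a proper closed convex $g$. Suppose that the domain of $g$ and the initial particles lie in the box $[-B/\sqrt d,B/\sqrt d]^d$. Allow arbitrary convex weights $w_t^i$, which may depend on $x_0$, $A$ and all the noise.*

*There is $c>0$, depending only on the fixed parameters, such that for large $d$ and $N\le e^{cd}$,*
$$\mathbb P\Big(\nabla f\text{ is }L\text{-Lipschitz and }\max_i|\langle V_T^i,x_0\rangle|>2B/\gamma\Big)\le e^{-cd}.$$

The proof is in Appendix E. Such a swarm may make exponentially many queries, so Proposition 3.7 does not apply to it directly.

The loss of [1], divided by $m$, has a $C\gamma^2$-Lipschitz gradient with probability $1-e^{-\Omega(d)}$ when $m\ge d$. For a uniform signal in $\{\pm d^{-1/2}\}^d$ and $B=1$, the theorem then leaves every particle at distance at least $13/15$ from $x_0$.

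The measurement threshold is of the right size up to a factor $O(\gamma^2)$. For phases uniform on $[-\pi/2,\pi/2]$, as in [1],
$$\mathbb E[y_i\cos(\phi_i)a_i]=\tfrac2\pi\gamma e^{-\gamma^2/2}x_0.$$
A multiple of the single product $A^\top(y\odot\cos\phi)$ therefore has mean squared error at most $\pi^2de^{\gamma^2}/(8\gamma^2m)$.

# Appendix

## A. Proofs for the Averaged Gradient

*Proof of Lemma 3.3.* Fix unit vectors $u,w$. For $j\le2$, the $j$-th derivative of one summand of $F$ at $u$ in direction $w$ is bounded by
$$C(1+|\langle a_i,u\rangle|+|\langle a_i,w\rangle|)^j.$$
It is therefore subexponential with bounded norm. By Bernstein's inequality, the average over $i$ deviates from its mean by more than $t\le1$ with probability at most $2e^{-cmt^2}$.

With high probability $\max_i\|a_i\|\le d$. These derivatives and their means are then $Cd^3$-Lipschitz in $(u,w)$. A union bound over a $d^{-k-3}$-net, of size $e^{Cd\log d}$, proves the first claim. By homogeneity, the derivative of $\Gamma$ is at most $p-1$ times the same bound. Enlarging the constant in $\nu$ proves the second claim. ∎

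*Proof of Proposition 3.4.*

**Moments of the linear process.** For large $d$, we have $(1+\mu)\|1-\lambda+\sigma Z\|_{L^{2p}}\le1$. So the coordinates of $\widetilde U_t$ are independent and symmetric, with $L^{2p}$ norm at most $C/\sqrt d$, uniformly in $t$. The Minkowski and Khintchine inequalities give, for unit $w$,
$$\mathbb E\|\widetilde U_t\|^{2p}\le C,\qquad\|\langle\widetilde U_t,w\rangle\|_{L^{2p}}\le C/\sqrt d.\tag{A.1}$$
Define a finite symmetric measure $\pi$ on the sphere by
$$\int G\,d\pi=\sum_t(1+\mu)^{-t}\,\mathbb E\big[\|\widetilde U_t\|^{p-1}G(\widetilde U_t/\|\widetilde U_t\|)\big].$$
Then $H=\int\nabla F\,d\pi$. For unit $w$ and $0\le j\le k$,
$$\int|\langle u,w\rangle|^j\,\pi(du)\le Cd^{-j/2},\qquad\int\langle u,x_0\rangle^{k-1}\pi(du)\ge cd^{-(k-1)/2}.\tag{A.2}$$

The upper bound follows from (A.1) and Hölder's inequality. For the lower bound, keep only $t=0$. Jensen's inequality gives $\mathbb E\langle\widetilde U_0,x_0\rangle^{k-1}\ge((1-\lambda)^2/d)^{(k-1)/2}$. The event $\|\widetilde U_0\|\le(1-\lambda)/2$ has probability $O(1/d)$, so by Cauchy–Schwarz it contributes only $O(d^{-k/2})$ to this expectation.

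Combining (3.3), (3.4) and (A.2),
$$\langle\mathbb EH,x_0\rangle\ge cd^{-(k-1)/2},\qquad\|\mathbb EH\|\le Cd^{-(k-1)/2}.\tag{A.3}$$

**Second moments.** The part of $F$ involving $\psi^2$ is even in $v$, so its gradient integrates to zero against $\pi$. Hence
$$H=\frac1m\sum_iy_iK(a_i),\qquad K(a)=\int\nabla\Psi_a\,d\pi,\qquad\Psi_a(v)=\|v\|^p\psi\Big(\frac{\langle a,v\rangle}{\|v\|}\Big).$$
Let $a,a'$ be jointly Gaussian standard vectors with cross-covariance $\Sigma\in\{I,\Pi_\perp\}$. With $\eta(\theta)=\xi(\theta/4)$,
$$\mathbb E\,\Psi_a(v)\Psi_{a'}(v')=\|v\|^p\|v'\|^p\,\eta\Big(\frac{v^\top\Sigma v'}{\|v\|\|v'\|}\Big).$$
Differentiate once in each argument at unit vectors $u,u'$. Put $\theta_\Sigma=u^\top\Sigma u'$ and $\eta_1(\theta)=p\eta(\theta)-\theta\eta'(\theta)$. With all functions evaluated at $\theta_\Sigma$,
$$\begin{aligned}
\mathbb E\langle\nabla\Psi_a(u),\nabla\Psi_{a'}(u')\rangle
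&=\eta'\operatorname{tr}\Sigma+\theta_\Sigma\eta''+\eta_1'\,(u^\top\Sigma u+u'^\top\Sigma u')+(p\eta_1-\theta_\Sigma\eta_1')\langle u,u'\rangle\\
&=d\,\eta'(\theta_\Sigma)+O(|\theta_\Sigma|^{k-1}).
\end{aligned}\tag{A.4}$$
For $\Sigma=I$, the mixed derivative in direction $x_0$ is a bounded combination of $\eta,\eta',\eta''$, so it is $O(|\theta_I|^{k-2})$. Integrating with (A.2) gives
$$\mathbb E\|K\|^2\le Cd^{-(k-3)/2},\qquad\mathbb E\langle K,x_0\rangle^2\le Cd^{-(k-2)/2}.\tag{A.5}$$

Let $K^\circ(a)=\mathbb E[K(a)\mid\Pi_\perp a]$. Then $\mathbb E\|K-K^\circ\|^2$ is the $\pi\otimes\pi$ integral of the difference between (A.4) for $I$ and (A.4) for $\Pi_\perp$. Put $\vartheta=|\langle u,u'\rangle|+|\langle u,x_0\rangle|$. Since $\theta_I-\theta_{\Pi_\perp}=\langle u,x_0\rangle\langle u',x_0\rangle$, that difference is at most
$$Cd\,|\langle u',x_0\rangle|\,\vartheta^{k-1}+C\vartheta^{k-1}.$$
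Integrating in $u$ and then in $u'$ gives
$$\mathbb E\|K-K^\circ\|^2\le Cd^{-(k-2)/2}.\tag{A.6}$$

**Conclusion.** Set $H^\circ=m^{-1}\sum_iy_i\Pi_\perp K^\circ(a_i)$. Each $y_i$ is centered and independent of $\Pi_\perp a_i$, so $\mathbb EH^\circ=0$.

By (A.5) and (A.6), both $\langle H,x_0\rangle$ and $\Pi_\perp H-H^\circ$ have total variance at most $Cd^{-(k-1)}/\log d$. Together with (A.3), Chebyshev's inequality gives the first and third claims.

Finally, $\mathbb E\|H^\circ\|^2\le Cd^{-(k-1)}\sqrt d/\log d$. By Markov's inequality, with high probability $\|H^\circ\|\le d^{-(k-1)/2}(d/\log d)^{1/4}$. This gives the second claim. ∎

## B. Proof of Proposition 3.5

In this section $X\lesssim Y$ means $X\le d^CY$, with $C$ independent of $b$ and $b_0$. Let $\varepsilon=d^{-b_0}$, where $b_0\ge k$ is chosen below and $b$ is much larger. Let $\tau$ be the first time that $\|M_t\|\ge\varepsilon$, capped at $d$. Put $X_t=\max_{s\le t}\|M_s\|$.

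**The diameter stays small.** Suppose that $t<\tau$ and the swarm has diameter at most $4r$. By (3.6), the points $\widetilde V_t^i$ have diameter at most $(1-\lambda+o(1))4r$ and lie in $2\varepsilon\mathbb B$. On this ball the projection is inactive and $S$ is $(1+\mu+o(1))$-Lipschitz. Since $(1+\mu)(1-\lambda)<1$, induction bounds the diameter by $4r$ for all $t\le\tau$.

**Sampling errors.** Let $U_t^i$ follow (3.5) from $U_0^i=V_0^i/r$, with noise $z_t^i$. On the noise event, $\|U_t^i\|$ and $\|\widetilde U_t^i\|$ are at most $2$. Let $\bar w_t^i$ be convex weights proportional to $\exp(\tfrac12\alpha r^2\min\{\|U_t^i\|^2,4\})$.

The processes $U^i$ are i.i.d., symmetric and independent of the data, and $N^{-1/2}=r^p$. Apply Chebyshev's inequality with (A.1), and take a union bound over $t\le d$. With probability $1-C/d$, all the vectors
$$\frac1N\sum_iU_t^i,\qquad\sum_i\bar w_t^iU_t^i,\qquad\frac1N\sum_i\nabla F(\widetilde U_t^i)-h_t\tag{B.1}$$
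have norm at most $dr^p$. For the middle vector, we use that the unnormalized weights are even in $U_t^i$ and lie in $[1,2]$.

The same argument, conditional on the past, bounds $N^{-1}\sum_iz_t^i\odot(V_t^i-v_t)$ by $dr^p$ times the diameter. So for $t<\tau$, the mean $\widetilde M_t$ of the points $\widetilde V_t^i$ satisfies
$$\|\widetilde M_t-M_t\|\lesssim\|v_t-M_t\|+r^{p+1}.\tag{B.2}$$

**Comparison with the linear process.** For $t<\tau$, define
$$e_t=\max_{s\le t,\ i}\|V_s^i-M_s-rU_s^i\|,\qquad\delta_t=\max_{s\le t}\|v_s-M_s\|.$$
Over the points $\widetilde V_t^i$, the oscillation of $m\nabla F$ is $\lesssim r(r+X_t)^{p-2}\lesssim r^{p-1}+rX_t$.

Subtract (3.5) from the centered update. The previous error is multiplied by $(1+\mu)\operatorname{diag}(1-\lambda+\sigma z_t^i)$, whose norm is at most a constant less than one. By (B.2), the remaining terms are $\lesssim\delta_t+r^{p-1}+rX_t$. Since $e_0\lesssim r^{p+1}$,
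$$e_t\lesssim\delta_t+r^{p-1}+rX_t.\tag{B.3}$$

Next expand the objective about $M_t$:
$$\big|\mathcal E(V_t^i)-\mathcal E(M_t)+\tfrac12r^2\|U_t^i\|^2\big|\lesssim re_t+r^p+rX_t.$$
The right side is $\lesssim r$, so we may linearize the exponential weights. This gives
$$\sum_i|w_t^i-\bar w_t^i|\lesssim re_t+r^p+rX_t,\qquad\sum_i|\bar w_t^i-1/N|\lesssim r^2.$$
Now decompose
$$\begin{aligned}
v_t-M_t={}&\sum_i(w_t^i-\bar w_t^i)(V_t^i-M_t)+\sum_i(\bar w_t^i-1/N)(V_t^i-M_t-rU_t^i)\\
&+r\sum_i(\bar w_t^i-1/N)U_t^i.
\end{aligned}$$
With (B.1), this yields $\delta_t\lesssim r^2e_t+r^{p+1}+r^2X_t$. For large $b$, we combine it with (B.3) to get
$$\delta_t\lesssim r^{p+1}+r^2X_t,\qquad e_t\lesssim r^{p-1}+rX_t.\tag{B.4}$$

**Motion of the mean.** By (B.4), $\|\widetilde V_t^i-r\widetilde U_t^i\|\lesssim X_t+r^{p-1}$. Homogeneity of $F$ then gives
$$\|\nabla F(\widetilde V_t^i)-r^{p-1}\nabla F(\widetilde U_t^i)\|\lesssim(r+X_t)^{p-2}(X_t+r^{p-1})\lesssim r^p+\varepsilon X_t.$$
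Average the update and use (B.1), (B.2) and (B.4). For $t<\tau$,
$$\|M_{t+1}-(1+\mu)M_t-\mu mr^{p-1}h_t\|\le d^{C_0}(r^p+\varepsilon X_t),\tag{B.5}$$
where $C_0$ depends on neither $b$ nor $b_0$. We now choose $b_0=C_0+k+2$.

Put $\beta_t=\mu mr^{p-1}(1+\mu)^{t-1}$ and $Y_t=M_t/\beta_t$. Then $\|Y_0\|\le r$, and $\|h_t\|\le C$ by (A.1). Divide (B.5) by $\beta_{t+1}$ and sum at most $d$ terms. For $t\le\tau$,
$$\Big\|Y_t-\sum_{s<t}(1+\mu)^{-s}h_s\Big\|\le Cd^{-k-1}\Big(1+\max_{s\le t}\|Y_s\|\Big).$$
Hence $\|Y_t\|\le C$ and
$$\|Y_t-H\|\le Cd^{-k-1}+C(1+\mu)^{-t}.$$

Since $\|H\|\ge cd^{-(k-1)/2}$ and $\beta_t$ grows geometrically, $\tau\le C_b\log d$. In particular the cap is not reached, so $\varepsilon\le\|M_\tau\|\le C\beta_\tau$. For large $b$, this gives $(1+\mu)^{-\tau}\le Cmr^{p-1}/\varepsilon\le d^{-k-1}$. The proposition follows with $\beta=\beta_\tau$. ∎

## C. Proof of Proposition 3.6

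We first follow the single trajectory $u_0=M_\tau$, $u_{t+1}=P(u_t)$. Put $s_t=\langle u_t,x_0\rangle$ and $\theta_t=s_t/\|u_t\|$. While $\theta_t>0$, define
$$\omega_t=\mu m\|u_t\|^{p-2},\qquad\Lambda_t=1+\mu+\omega_t\chi(\theta_t),\qquad\kappa_t=\frac{\omega_t}{\Lambda_t},\qquad G_t=\frac{\kappa_t\varphi'(\theta_t)}{\theta_t}.$$
By (3.3),
$$u_{t+1}=L_t\big(u_t+G_ts_tx_0+\kappa_t\Gamma(u_t)\big),\qquad L_t=\frac{\Lambda_t}{\max\{1,\|S(u_t)\|\}}.\tag{C.1}$$
If $\theta_t\ge\theta_*$, then (3.1) and (3.4) give, uniformly in $t$,
$$\kappa_t\nu=o(G_t).\tag{C.2}$$

**A decoupled family.** Let $\mathcal K=\{(1+1/d)^j:j\in\mathbb Z,\ |j|\le d^2\}$. Let $\mathcal W$ be the set of vectors reached from $H^\circ$ by at most $\log^2d$ steps of the form
$$w\mapsto w+\kappa\,\Pi_\perp\Gamma(w),\qquad\kappa\in\mathcal K.$$
It has at most $\exp(C\log^3d)$ elements, all orthogonal to $x_0$.

For unit $w\perp x_0$ we have $\nabla\bar F(w)=0$. So $\Pi_\perp\Gamma(w)$ is $\mathcal G$-measurable, and therefore so is $\mathcal W$. Moreover,
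$$\langle\Gamma(w),x_0\rangle=\frac1m\sum_i\partial_2\ell(y_i,\langle a_i,w\rangle)\,\langle a_i,x_0\rangle.$$
The coefficients $\partial_2\ell$ are bounded and $\mathcal G$-measurable. Given $\mathcal G$, the variables $\langle a_i,x_0\rangle$ are independent, with density $1+y_iq$ relative to the standard Gaussian. They are sub-Gaussian, and they are centered because $q_1=0$. Since $m\nu^2\theta_*^2\ge c\sqrt d$, a union bound gives, with high probability,
$$|\langle\Gamma(w),x_0\rangle|\le\nu\theta_*\|w\|\qquad\text{for all }w\in\mathcal W.\tag{C.3}$$

**Growth of the correlation.** Let $w_0=\beta H^\circ$ and
$$w_{t+1}=L_t\big(w_t+\hat\kappa_t\Pi_\perp\Gamma(w_t)\big),$$
where $\hat\kappa_t\in\mathcal K$ satisfies $|\hat\kappa_t-\kappa_t|\le\kappa_t/d$. For $t\le\log^2d$, the vector $w_t$ is a positive multiple of an element of $\mathcal W$, so it satisfies (C.3). We prove by induction that, for such $t$ and a constant $C_1\ge1$,
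$$\theta_t\ge\theta_*,\qquad s_t\ge\theta_*d^{-b_0},\qquad\|\Pi_\perp u_t-w_t\|\le C_1s_t.\tag{C.4}$$
Propositions 3.4 and 3.5 give the case $t=0$.

Assume (C.4) at time $t$. Then $d^{-C}\le\kappa_t\le d^C$, so $\hat\kappa_t$ exists. Also $\|u_t-w_t\|\le(C_1+1)s_t$ and $\theta_*\|w_t\|\le2s_t$. The Lipschitz bound on $\Gamma$ and (C.3) give
$$|\langle\Gamma(u_t),x_0\rangle|\le(C_1+3)\nu s_t.$$
By (C.1) and (C.2),
$$\begin{aligned}
s_{t+1}&\ge L_ts_t(1+G_t/2),\\
\|\Pi_\perp u_{t+1}-w_{t+1}\|&\le L_ts_t\big(C_1+o(G_t)\big),\\
\|\Pi_\perp u_{t+1}\|&\le L_t\big(\|\Pi_\perp u_t\|+o(G_t)\|u_t\|\big).
\end{aligned}\tag{C.5}$$
The first two lines preserve the last inequality of (C.4).

Let $J_t=\|\Pi_\perp u_t\|/s_t$, so that $\theta_t=(1+J_t^2)^{-1/2}$. The first and third lines give
$$J_{t+1}\le\frac{1+G_t/4}{1+G_t/2}\,J_t\quad\text{if }J_t\ge\delta,\qquad J_{t+1}\le\delta\quad\text{if }J_t\le\delta.\tag{C.6}$$
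Thus $\theta_{t+1}\ge\theta_*$. If $\|u_{t+1}\|<1$, then $L_t\ge1+\mu$ and $s_{t+1}\ge(1+\mu)s_t$. Otherwise $s_{t+1}=\theta_{t+1}\ge\theta_*$. This completes the induction.

The geometric growth of $s_t$ inside the ball shows that $u_t$ reaches the sphere within $C\log d$ steps. Once $\|u_t\|=1$,
$$\langle S(u_t),x_0\rangle\ge\tfrac12\mu m\varphi'(\theta_t)>1,\qquad\frac1{\kappa_t}=\frac{1+\mu}{\mu m}+\chi(\theta_t)\le C\theta_t^{k-2}.$$
So the trajectory stays on the sphere, and $G_t\ge c$. By (C.6), there is $t_1\le C\log d$ with $\|u_{t_1}-x_0\|\le J_{t_1}\le\delta$. This constant $C$ does not depend on $b$.

**The swarm follows the trajectory.** Let $R_t=\max_i\|V_{\tau+t}^i-u_t\|$, so that $R_0\le4r$. By (3.6), $\|\widetilde V_{\tau+t}^i-u_t\|\le2R_t+r$.

On the ball of radius $s_t/2$ about $u_t$, norms are at most $\frac32\|u_t\|$ and correlations with $x_0$ lie in $[0,3\theta_t]$. By (3.1), (3.4) and Lemma 3.3, the Lipschitz constant of $S$ on this ball is at most
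$$1+\mu+C\omega_t\theta_t^{k-2}\le C\Lambda_t(1+G_t).$$
The projection satisfies $\|\Pi v-\Pi v'\|\le2\|v-v'\|/\max\{1,\|v'\|\}$. Therefore $R_{t+1}\le CL_t(1+G_t)(R_t+r)$ whenever $2R_t+r\le s_t/2$. Dividing by the first line of (C.5),
$$\frac{R_{t+1}}{s_{t+1}}\le C\,\frac{R_t+r}{s_t}.$$
For $t\le t_1$, induction gives $(R_t+r)/s_t\le rd^C$, with $C$ independent of $b$. For large $b$ this is $o(1)$, so the condition $2R_t+r\le s_t/2$ holds throughout and $R_{t_1}\le\delta$. ∎

## D. Proof of Proposition 3.7

We use the geometric Brascamp–Lieb inequality [26] in its Gaussian form. Let $G$ be standard Gaussian in a Euclidean space, and let unit vectors $u_i$ and weights $c_i>0$ satisfy $\sum_ic_iu_iu_i^\top=I$. Then, for nonnegative measurable $f_i$,
$$\mathbb E\prod_if_i(\langle u_i,G\rangle)^{c_i}\le\prod_i\big(\mathbb Ef_i(Z)\big)^{c_i}.\tag{D.1}$$
We also use the following fact, obtained by averaging over a Gaussian $w$. If $X\in\mathbb R^n$ satisfies $\mathbb Ee^{\langle w,X\rangle}\le e^{s\|w\|^2/2}$ for all $w$, then
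$$\mathbb Ee^{\kappa\|X\|^2}\le(1-2\kappa s)^{-n/2}\qquad\text{for }0\le2\kappa s<1.\tag{D.2}$$

**Reduction to a null model.** We may assume $n\le d-3$, since otherwise the claim is trivial. Fix the algorithm's randomness and append $A\hat x$ as a last query. We may orthonormalize the queries on each side and skip redundant ones. Let $U$ and $W$ be the current spans of the right queries $u$ and the left queries $w$. It suffices to bound the event $E$ that $\|\Pi_Ux_0\|^2$ eventually exceeds $\rho$.

Let $\mathbb P_0$ be the law under which $y$ is uniform and independent of $(x_0,A)$. With $\zeta=Ax_0$,
$$\frac{d\mathbb P}{d\mathbb P_0}=\prod_i\big(1+y_iq^{(i)}(\zeta_i)\big).$$
Under $\mathbb P_0$ the queries are independent of $x_0$. By (3.7) and (D.2),
$$\mathbb P_0(E)\le2^{(n+1)/2}e^{-\rho d/4}.\tag{D.3}$$

Now work under $\mathbb P_0$, conditional on $(x_0,y)$. Stop the algorithm when it terminates, or just before a query that would make $\|\Pi_Ux_0\|^2>\rho$. Then make one more unit query $u\perp U$, chosen so that $\|\Pi_Ux_0\|^2=\rho$ afterwards. This is possible because $\dim U^\perp\ge2$. The event $E$ is determined by $(x_0,y)$ and the answers received.

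**Gaussian conditioning.** By induction on the queries, the unrevealed block $\Pi_{W^\perp}A\Pi_{U^\perp}$ is conditionally standard Gaussian at every stage. Start from $\hat\zeta=0$. At each right query $u$, add to $\hat\zeta$ the vector
$$\langle u,x_0\rangle\big(\Pi_{W^\perp}Au+\Pi_WG\big),$$
where $G$ is a fresh auxiliary Gaussian vector. The bracket is conditionally $\mathcal N(0,I_m)$. The coefficients are predictable, and their squares sum to $\rho$. The exponential martingale shows that the final $\hat\zeta$ is $\mathcal N(0,\rho I_m)$, independent of $(x_0,y)$.

At every stage, $\Pi_{W^\perp}\hat\zeta=\Pi_{W^\perp}A\Pi_Ux_0$. Let $\mathcal F$ be generated by $x_0$, $y$, the answers and the auxiliary vectors. Put $\varsigma=\sqrt{1-\rho}$. The vector $h=\Pi_W(\zeta-\hat\zeta)/\varsigma$ is $\mathcal F$-measurable, and given $\mathcal F$,
$$\zeta\overset{\text{law}}=\hat\zeta+\varsigma\big(h+\Pi_{W^\perp}G'\big)\tag{D.4}$$
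for an independent standard Gaussian $G'$.

To bound $h$, follow the coordinates of $\Pi_W(\zeta-\hat\zeta)$ in the basis of left queries, padded with zeros to length $n$.

- A left query $w$ creates the coordinate $\langle w,A\Pi_{U^\perp}x_0\rangle$, which is conditionally a centered Gaussian of variance at most $1$.
- A right query $u$ adds independent centered Gaussians of variance $\langle u,x_0\rangle^2$ to the existing coordinates.

The coordinate vector thus satisfies the hypothesis of (D.2) with $s=1+\rho$. Since $2(1.01)(0.485)(1+\rho)/(1-\rho)<0.99$,
$$\mathbb E_0\exp\big(1.01\cdot0.485\,\|h\|^2\big)\le10^n.\tag{D.5}$$

**The conditional likelihood ratio.** Let $\Lambda=\mathbb E_0[d\mathbb P/d\mathbb P_0\mid\mathcal F]$. Let $c_i$ be the diagonal entries of $\Pi_{W^\perp}$, so that $\sum_i(1-c_i)\le n$. Apply (D.1) in $W^\perp$ to the normalized projections of the coordinate vectors. Use (D.4) and the bound $t\le2^{1-c_i}t^{c_i}$ on $[0,2]$, bounding factors with $c_i=0$ by $2$. This gives
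$$\Lambda\le2^n\prod_{i:\,c_i>0}\Big(1+y_i\,\mathbb E_Z\,q^{(i)}\big(\hat\zeta_i+\varsigma h_i+\varsigma\sqrt{c_i}Z\big)\Big)^{c_i}.$$
Put $Q_i(t)=\mathbb E\,q^{(i)}(t+\varsigma Z)$. The total variation distance between $\mathcal N(0,c_i)$ and $\mathcal N(0,1)$ is at most $C(1-c_i)$. Using $1+t\le e^t$ and $|Q_i|\le1$, we obtain
$$\Lambda\le\exp\Big(Cn+\sum_iy_iQ_i(\hat\zeta_i+\varsigma h_i)\Big).$$
Differentiating the Gaussian kernel gives $|Q_i'|\le1$ and
$$\varsigma^2|Q_i''|\le\mathbb E|Z^2-1|=4/\sqrt{2\pi e}<0.968.$$
By Taylor's theorem and $|Q_i'h_i|\le250Q_i'^2+0.001h_i^2$,
$$\Lambda\le\exp\big(Cn+0.485\|h\|^2+Y\big),\qquad Y=\sum_i\big(y_iQ_i(\hat\zeta_i)+250Q_i'(\hat\zeta_i)^2\big).$$

The Hermite expansion gives $\mathbb E_0Q_i(\hat\zeta_i)^2=\xi_i(\rho)$ and $\mathbb E_0Q_i'(\hat\zeta_i)^2=\xi_i'(\rho)$. The summands of $Y$ are independent and bounded, and each $y_i$ is a uniform sign independent of $\hat\zeta_i$. Hence
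$$\mathbb E_0e^{202Y}\le e^{C\Xi}.\tag{D.6}$$

Finally, $\mathbb P(E)=\mathbb E_0[\Lambda\mathbf 1_E]$. Hölder's inequality with exponents $1.01$, $202$, $202$, together with (D.5), (D.6) and (D.3), gives
$$\mathbb P(E)\le\exp\big(C(n+\Xi)-\rho d/808\big).\qquad∎$$

## E. Proof of Theorem 4.1

**The query bound.** Condition on the phases and take $\rho=\gamma^{-2}$. By the Fourier series of the square wave, the functions $Q_i$ of Appendix D are
$$Q_i(t)=\frac4\pi\sum_{j\text{ odd}}\frac1j\,e^{-j^2(\gamma^2-1)/2}\sin\big(j(\gamma t+\phi_i)\big).$$
Thus $\Xi\le Cm\gamma^2e^{-\gamma^2}\le Cc_0\rho d$, with $C$ absolute. Choose $c_0$ small. For each fixed $n$ and large $d$, Proposition 3.7 shows that every $n$-query algorithm satisfies
$$\mathbb P\big(|\langle\hat x,x_0\rangle|>\|\hat x\|/\gamma\big)\le e^{-c'd/\gamma^2}.\tag{E.1}$$

**Stability of one iteration.** Fix $R\ge1$. Let $z^{>}$ retain only the entries of $z$ of modulus greater than $R$. We have
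$$\mathbb E\exp\big(\tfrac14Z^2\mathbf 1_{|Z|>R}\big)\le1+\sqrt2\,e^{-R^2/4}.$$
By Chernoff's bound, all $2NT$ noise vectors satisfy $\|z^{>}\|^2\le12de^{-R^2/4}$, except with probability $2NT\exp(-de^{-R^2/4})$. On this event, whenever $\|e\|_\infty\le C/\sqrt d$,
$$\|z\odot e\|\le R\|e\|+C'e^{-R^2/8}.$$

Suppose also that $\nabla f$ is $L$-Lipschitz. Then $P$ is $(1+\mu L)$-Lipschitz and takes values in the box. Write the update (2.3) as $V_{t+1}^i=\Phi_t^i(V_t^i,v_t)$. For all arguments in the box,
$$\|\Phi_t^i(V,v)-\Phi_t^i(V',v')\|\le C_1R\big(\|V-V'\|+\|v-v'\|\big)+C_1e^{-R^2/8},\tag{E.2}$$
where $C_1\ge1$ depends only on the fixed parameters.

**Sparsifying the consensus point.** We use Maurey's argument [27]. The average of $K$ particles drawn independently with probabilities $w_t^i$ has mean squared distance at most $B^2/K$ from $v_t$. So, for each $t$, some list of $K$ indices has average within $B/\sqrt K$ of $v_t$.

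Run a $K$-selective swarm $\widehat V$ with these lists, the same initial points and the same noise. By (E.2), the error $D_t=\max_i\|V_t^i-\widehat V_t^i\|$ satisfies
$$D_{t+1}\le2C_1RD_t+C_1RB/\sqrt K+C_1e^{-R^2/8}.$$
Consequently,
$$D_T\le T(2C_1R)^T\big(B/\sqrt K+e^{-R^2/8}\big).$$
Choose $R$ and then $K$, both independent of $d$, so that $D_T\le B/\gamma$.

For fixed lists and a fixed $i$, the point $\widehat V_T^i$ is the output of an algorithm with at most $4T(KT+1)$ queries, and its norm is at most $B$. Apply (E.1) to all $N^{KT+1}$ choices. The probability in the theorem is then at most
$$N^{KT+1}e^{-c'd/\gamma^2}+2NT\exp\big(-de^{-R^2/4}\big).$$
For small enough $c$, large $d$ and $N\le e^{cd}$, this is at most $e^{-cd}$. ∎
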